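# The least cost of finite generation in augmented estimation: predictive overlap and the arithmetic of observation probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing exact predictive means by one independent draw per household can double the mean squared error (MSE) of an augmented estimator. We ask how much of this loss is unavoidable. Households are observed independently, with known probabilities bounded away from zero and one. Each draw must keep its out-of-fold fitted law, but the draws may depend on one another and on the observation masks. Risk is measured at the worst bounded task.

For a fixed atomless generator and a fixed finite set of rational probabilities, we determine the least excess MSE up to constants in terms of the overlap of the predictive laws. For Gaussian laws with bounded parameters and a common variance in each fold, one coupled draw for each of $H$ households reduces the excess from order $H^{-1}$ to $O(H^{-3/2})$. This order is optimal for those rational designs. For finitely many algebraic probabilities, each used by a positive fraction of every fold, the optimum is $H^{-2+1/(2r)+o(1)}$, where $r$ is the dimension of the rational span of one and the inverse probabilities. For probabilities spread over an interval it is $H^{-2+o(1)}$. For empirical residual laws with small atoms and disjoint supports, independent draws are asymptotically optimal.

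## 1 Introduction

A fitted distribution is often passed to an analyst as a few draws per household, before the quantity of interest has been chosen. The study *Target-preserving diagnostics*, called the source study below, measures the resulting loss for a residual-corrected estimator of household ratio indicators. Relative to exact integration, its MSE ratios are 1.88–2.07 with one draw and 1.045–1.056 with twenty. Its Gaussian and empirical residual laws behave almost identically. We study how far these results can be improved with the same estimator, fitted laws and number of draws.

The source study draws independently of the masks and independently across households. Its estimator gives positive weight to a hidden household's prediction and negative weight to a visible household's prediction. If several households receive the same value and their weights sum to zero, that value drops out for every task. The remaining error depends on how often the fitted laws allow values to be shared, and on how nearly the weights can cancel.

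Theorem 3.1 measures the first effect by an overlap index. For a fixed atomless generator, the loss can be removed to first order if and only if this index is $o(H)$. Theorem 4.1 measures the second effect for Gaussian laws with bounded parameters and a common variance in each fold. The optimal exponent depends on the rational relations among the inverse observation probabilities. The source study's main design, $p_h=1/2$, has the worst exponent. Even there, one draw gives an MSE ratio of $1+O(H^{-1/2})$ for every bounded task whose exact-integration MSE has order $H^{-1}$.

Reducing imputation variance is an established aim. Adjusted and balanced imputation remove it, exactly or nearly, for specified totals (Chen et al., 2000; Chauvet et al., 2011), and fractional imputation uses several weighted values (Kim and Fuller, 2004). Recent work preserves marginals while reducing errors in synthetic tables (*Reducing count error*, 2027) or in integrals chosen after sampling (Ercan, 2026). Couplings that make many variables agree are studied by Angel and Spinka (2019) and Phan et al. (2026). Abkin and Daripa (2026) synchronize oppositely signed particles to reduce variance. For integration against a probability measure, independent sampling is already asymptotically optimal over bounded integrands (Mathé, 1995), so the gain here relies on the signed weights. To our knowledge, neither the overlap characterization nor the arithmetic rates have appeared before.

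The proofs use several known devices. These are random-sign lower bounds, due to Bakhvalov (see Mathé, 1995); importance resampling and its second-order bias (Rubin, 1988; Agapiou et al., 2017); and dependent rounding (Gandhi et al., 2006). The faster rates also use sums of symmetric variables (Rubin and Sellke, 1986), Diophantine transference (Cassels, 1957) and the idea that few numbers can have finely spaced subset sums (Lueker, 1998).

The lower bounds concern this estimator and the full class of bounded tasks. They do not prevent smaller errors for a few tasks specified in advance. Section 2 defines the risk, Section 3 treats general laws, and Section 4 treats Gaussian laws. Section 5 concludes. The appendices give the construction behind the faster rates.

## 2 Targets, generation rules and risk

### 2.1 Panel and observation law

Fix a panel of log ratios $L_1,\dots,L_H$ and a partition into nonempty folds $F_1,\dots,F_K$. The masks $R_h$ are independent Bernoulli$(p_h)$ variables, with known $p_h\in[1/a,1-1/a]$ for a constant $a\ge2$. Put
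$$\alpha_h=1-R_h/p_h,\qquad w_h=(1-p_h)/p_h .$$
Then $E\alpha_h=0$ and $E\alpha_h^2=w_h\in[1/a,a]$. A hidden household has weight $\alpha_h=1$, and a visible household has weight in $[-a,-1/a]$.

For constants $x_h$, the sum $X=\sum_h\alpha_hx_h$ has $EX^2\ge a^{-1}\sum x_h^2$ and $EX^4\le3a^4(\sum x_h^2)^2$. Hölder's inequality $EX^2\le(E|X|)^{2/3}(EX^4)^{1/3}$ gives
$$E\Big|\sum_h\alpha_hx_h\Big|\ge c_a\Big(\sum_hx_h^2\Big)^{1/2}.\tag{2.1}$$

Household $h$ has a fitted law $P_h$ on $\mathbb R$. This law is defined for every mask and depends only on masks outside the household's fold. It need not be correctly specified. The case $K=1$ describes a generator fixed independently of the masks.

A *task* is a Borel function $g:\mathbb R\to[-1,1]$, with outcomes $q_h=g(L_h)$ and target $H^{-1}\sum_hq_h$. The source study's two tasks are $1\{\ell>\log0.8\}$ and, after halving, $\min(e^\ell,2)$. Its estimator is
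$$T_R(m)=H^{-1}\sum_h\{m_h+R_h(q_h-m_h)/p_h\}.\tag{2.2}$$
Exact integration uses $c_h=P_hg=\int g\,dP_h$.

### 2.2 Generation rules and their cost

A *generation rule* specifies, for each mask, a joint law for draws $Y_{hl}$, $l=1,\dots,M$, under which $Y_{hl}$ has law $P_h$. The rule does not depend on $g$. The predictions are $m_h^*=M^{-1}\sum_lg(Y_{hl})$. Define the signed measures
$$W=M^{-1}\sum_{h,l}\alpha_h\delta_{Y_{hl}},\qquad \nu=\sum_h\alpha_hP_h=E(W\mid R),$$
and write $\|\nu\|=|\nu|(\mathbb R)$.

The difference $T_R(m^*)-T_R(c)=(Wg-\nu g)/H$ has mean zero given $R$. Hence
$$\operatorname{MSE}\{T_R(m^*)\}-\operatorname{MSE}\{T_R(c)\}=H^{-2}E(Wg-\nu g)^2 .\tag{2.3}$$
The least worst-task excess MSE is therefore $G_H/H^2$, where
$$G_H=\inf_{\text{rules}}\ \sup_g\ E(Wg-\nu g)^2 .\tag{2.4}$$

Independent draws give
$$E(Wg-\nu g)^2=M^{-1}\sum_hw_h\,E\operatorname{Var}_{P_h}(g)\le M^{-1}\sum_hw_h .\tag{2.5}$$
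This is the generation term in equation (3.10) of the source study.

For upper bounds it suffices to treat one fold and $M=1$. Given the mask, we run the construction independently across folds and repeat it independently $M$ times. Conditional variances then add across folds and are divided by $M$.

## 3 Generation cost and predictive overlap

### 3.1 The overlap bounds

Let $f_h$ be densities of the fitted laws with respect to a common measure $\lambda$. Define
$$\Omega_k=\int\Big(\sum_{h\in F_k}f_h^2\Big)^{1/2}d\lambda,\qquad \Omega=\sum_kE\Omega_k .\tag{3.1}$$
The index does not depend on $\lambda$. We have $\Omega_k=|F_k|^{1/2}$ for identical laws and $\Omega_k=|F_k|$ for mutually singular laws.

**Theorem 3.1 (Cost and overlap).**

(a) For all fitted laws, $G_H\le72a^2\,\Omega/M$.

(b) Suppose $K=1$ and the laws are atomless. Then $G_H\ge c\,\Omega^2/(MH)$. If also $d$ is a positive integer and every $d/p_h$ is an integer, then $G_H\ge c\,\Omega/(dM)$. Here $c>0$ depends only on $a$.

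For a fixed atomless generator and fixed $M$, it follows that $G_H=o(H)$ exactly when $\Omega=o(H)$. If the probabilities belong to a fixed finite set of rationals, then $G_H\asymp\Omega$.

### 3.2 Uncancelled weights give a lower bound

**Lemma 3.2.** For every rule and every fixed finite Borel partition $\mathcal D$ of $\mathbb R$,
$$\sup_gE(Wg-\nu g)^2\ge E\sum_{D\in\mathcal D}\{W(D)-\nu(D)\}^2.\tag{3.2}$$
The supremum is also at least $E\sum_y(W\{y\}-\nu\{y\})^2$.

*Proof.* Give $g$ an independent fair sign on each cell and average over the signs. This proves (3.2). The sum in (3.2) is the measure of $\bigcup_DD\times D$ under $(W-\nu)\otimes(W-\nu)$. Along nested partitions that separate points, these sets decrease to the diagonal. The sums are bounded by $(2aH)^2$, so dominated convergence gives the second claim. ∎

*Proof of Theorem 3.1(b).* Since $\nu$ is atomless, Lemma 3.2 gives the lower bound $E\sum_yW\{y\}^2$. The measure $W$ has at most $MH$ atoms, so this sum is at least $\|W\|^2/(MH)$. Under the integrality condition, each atom's mass is a multiple of $1/(dM)$, and the sum is at least $\|W\|/(dM)$. Jensen's inequality and (2.1) give
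$$E\|W\|\ge E\|\nu\|=\int E\Big|\sum_h\alpha_hf_h\Big|\,d\lambda\ge c_a\Omega ,$$
which proves both bounds. ∎

### 3.3 A shared pool with exact marginals

The upper bound places most of each law on a common random pool of values. Households are then assigned to pool values so that the total weight at each value stays close to its conditional mean.

Fix the laws $P_h$, a probability measure $Q$ dominating them, and independent $Z_1,\dots,Z_n\sim Q$. Choose finite numbers $\sigma_h^2\ge n^{-1}\int(dP_h/dQ)^2dQ$, and note that $\sigma_h^2\ge1/n$. Put $\rho_h=n^{-1}dP_h/dQ$ and
$$S_h=\sum_s\rho_h(Z_s),\qquad A_{hs}=\frac{\rho_h(Z_s)}{(1+3\sigma_h^2)\max(S_h,1/2)},\qquad u_h=1-\sum_sA_{hs}.\tag{3.3}$$

**Lemma 3.3 (Pool).** There are private values $Z_h^0$, independent of each other and of the pool, such that $\tilde P_h=\sum_sA_{hs}\delta_{Z_s}+u_h\delta_{Z_h^0}$ satisfies
$$E\tilde P_h=P_h,\qquad Eu_h\le7\sigma_h^2,\qquad E(\tilde P_hg-P_hg)^2\le54\sigma_h^2$$
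for every task $g$.

*Proof.* Drop the index $h$. We have $ES=1$ and $\operatorname{Var}S\le\sigma^2$. Always $0<u\le1$, and $u\le3\sigma^2$ when $S\ge1/2$. Chebyshev's inequality gives $Eu\le7\sigma^2$.

The function $\phi(x)=1/\max(x,1/2)$ is nonincreasing and satisfies $\phi(x)\le1-(x-1)+2(x-1)^2$. Let $S'$ be $S$ with one summand omitted. Then $ES'=1-1/n$ and
$$E(S'-1)^2\le(1-1/n)\sigma^2+n^{-2}\le\sigma^2 .$$
Thus $E\phi(S')\le1+3\sigma^2$. The measure $E\sum_sA_s\delta_{Z_s}$ has density
$$y\mapsto\frac{E\phi\{S'+\rho(y)\}}{1+3\sigma^2}\le1$$
with respect to $P$. Its difference from $P$ is therefore a positive measure of mass $Eu$. Drawing $Z^0$ from this measure, normalized, gives $E\tilde P=P$.

The vector $(A_s)$ is proportional to $(\rho(Z_s))$, so
$$\Big|\tilde Pg-\sum_s\rho(Z_s)g(Z_s)\Big|\le|S-1|+2u .$$
The sum has mean $Pg$ and variance at most $\sigma^2$. Hence $\|\tilde Pg-Pg\|_{L^2}\le(2+2\sqrt7)\sigma$. ∎

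Within a fold, we choose $Q$, $n$ and $\sigma_h$ without using that fold's masks. Given the other masks, its weights are then independent of the $\tilde P_h$. Suppose $Y_h$ has conditional law $\tilde P_h$ given the masks and the collection $Z$ of pool and private values. Then $Y_h$ has law $P_h$ given the masks, and
$$E\Big[\sum_{h\in F_k}\alpha_h\{g(Y_h)-P_hg\}\Big]^2\le54a\,E\sum_{h\in F_k}\sigma_h^2+E\operatorname{Var}\Big\{\sum_{h\in F_k}\alpha_hg(Y_h)\,\Big|\,R,Z\Big\}.\tag{3.4}$$

The last term is controlled by a weighted form of the rounding scheme of Gandhi et al. (2006).

**Lemma 3.4 (Rounding).** Give the edges of a finite bipartite graph weights $\omega_e\ne0$ and values $x_e\in[0,1]$. There are $X_e\in\{0,1\}$ with $EX_e=x_e$ whose loads $V_v=\sum_{e\ni v}\omega_eX_e$ satisfy
$$|V_v-EV_v|<\max_{e\ni v}|\omega_e|,\qquad \operatorname{Var}\Big(\sum_vz_vV_v\Big)\le2\sum_vz_v^2\operatorname{Var}V_v$$
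at every nonisolated vertex and for all real $z_v$.

*Proof.* While some edge has a fractional value, choose a cycle of such edges or, if none exists, a maximal path. Add $(-1)^jt/\omega_{e_j}$ to the value of its $j$th edge. Take $t$ to be one of the two endpoints of its feasible interval, with probabilities that give mean zero. At least one more edge becomes integral.

A cycle is even, so a cycle step changes no load. A path step changes only the loads at its two endpoints, each of which has exactly one fractional edge. A load therefore changes only through its last fractional edge, which proves the first bound. The load vector is a martingale whose increments have at most two nonzero coordinates. Orthogonality of increments and $(x+y)^2\le2x^2+2y^2$ prove the second. ∎

*Proof of Theorem 3.1(a).* In fold $k$, let $Q$ have density $(\sum_{h\in F_k}f_h^2)^{1/2}/\Omega_k$. Take $n=\lceil\Omega_k\rceil\le2\Omega_k$ and the smallest permitted $\sigma_h^2$. Then $\sum_h\sigma_h^2=\Omega_k^2/n\le\Omega_k$.

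Join household $h$ to each pool index $s$ with value $A_{hs}$, and to its own private index with value $u_h$. Give all these edges weight $\alpha_h$ and apply Lemma 3.4. A household's load is an integer multiple of $\alpha_h$ at distance less than $|\alpha_h|$ from $\alpha_h$. It therefore selects exactly one index. Let $Y_h$ be the value at that index.

Each pool load has variance at most $a^2$, and each private load has variance at most $a^2u_h$. The last term of (3.4) is at most $2a^2E(n+\sum_hu_h)\le18a^2E\Omega_k$. Adding the first term and summing over folds proves the claim. ∎

### 3.4 Two cases from the source study

At the source study's main design, the cost is determined within a factor of two for every panel size, including for learned laws.

**Proposition 3.5.** If all $p_h=1/2$ and the fitted laws are atomless, then
$$E\|\nu\|/M\le G_H\le2E\|\nu\|/M.$$

*Proof.* The weights are $\pm1$, so $\sum_yW\{y\}^2\ge\|W\|/M$. Lemma 3.2 and Jensen's inequality give the lower bound.

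For the upper bound, fix the whole mask and take $M=1$. Let $f_+$ and $f_-$ be the sums of the hidden and visible densities, and put $f=\max(f_+,f_-)$, with $0/0=0$. For hidden $h$ and visible $i$, set $x_{hi}=\int f_hf_i/f\,d\lambda$. Subtracting the pair densities $f_hf_i/f$ from a household's density leaves $f_h(1-f_-/f)$ if it is hidden and $f_h(1-f_+/f)$ if it is visible. These remainders are nonnegative and sum to $|f_+-f_-|$. Their masses $u_h$ thus sum to $\|\nu\|$.

Lemma 3.4 with unit weights gives a random matching with edge probabilities $x_{hi}$. Give each matched pair a common draw from its normalized pair density, and each unmatched household a draw from its normalized remainder. Make these draws independently. The marginals are $P_h$, and matched pairs cancel in $W$.

Let $U_h$ indicate that $h$ is unmatched, and let $\bar g_h$ be the mean of $g$ under its normalized remainder. Conditioning on the matching and using Lemma 3.4,
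$$\operatorname{Var}(Wg\mid R)\le\sum_hu_h(1-\bar g_h^2)+\operatorname{Var}\Big(\sum_h\alpha_h\bar g_hU_h\,\Big|\,R\Big)\le\sum_hu_h(1+\bar g_h^2)\le2\|\nu\| .$$
Independent repetition gives the bound for general $M$. ∎

The source study's empirical law is uniform on a household's fitted mean plus each training residual. If these sums are all distinct across households, no value can be shared.

**Proposition 3.6.** Fix $M$ and $a$, and let $\eta_H\to0$. Suppose that, with probability tending to one, the fitted laws have finite, pairwise disjoint supports and no atom has mass above $\eta_H$. Then
$$G_H=\{1+o(1)\}M^{-1}\sum_hw_h,$$
and independent draws are asymptotically optimal.

*Proof.* Fix a mask in the stated event. The number of draws of household $h$ equal to $y$ is an integer with mean $MP_h\{y\}$, so its second moment is at least $MP_h\{y\}$. Disjointness gives
$$\sum_y\operatorname{Var}(W\{y\}\mid R)\ge(M^{-1}-\eta_H)\sum_h\alpha_h^2 .$$
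The other masks contribute $o(H)$ to $E\sum_h\alpha_h^2=\sum_hw_h$. Apply Lemma 3.2 and (2.5). ∎

Disjointness can fail when households have identical covariates. Theorem 3.1(a) still applies in that case.

## 4 Gaussian laws and the observation probabilities

### 4.1 Optimal rates

Let $H\to\infty$ with $K$, $M$ and $a$ fixed. Assume that, for a constant $B\ge1$ and every mask,
$$P_h=N(\mu_h,v_k)\ \ (h\in F_k),\qquad|\mu_h|\le B,\qquad B^{-1}\le v_k\le B.\tag{4.1}$$
The source study's Gaussian ratio fit satisfies (4.1) when its design dimension, covariates and log ratios are bounded, provided a failed fit is replaced by a fixed normal law. Its penalty and standardization floor bound the means and residuals, and its variance floor bounds $v_k$ below.

Given a finite set of probabilities, let $r$ be the dimension over $\mathbb Q$ of the span of one and their inverses. Choose a basis $1,\theta_1,\dots,\theta_{r-1}$ in which each $\theta_j$ is one of the inverses. For $r\ge2$ we use the following condition: for every $\epsilon>0$ there is $c_\epsilon>0$ such that
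$$\operatorname{dist}\Big(\sum_jz_j\theta_j,\mathbb Z\Big)\ge c_\epsilon\|z\|_\infty^{-(r-1)-\epsilon}\qquad(0\ne z\in\mathbb Z^{r-1}).\tag{4.2}$$
Schmidt (1970) proves (4.2) whenever the $\theta_j$ are real algebraic numbers that are linearly independent over $\mathbb Q$ together with one. By the Borel–Cantelli lemma, it also holds for Lebesgue-almost every choice of finitely many probabilities.

**Theorem 4.1 (Arithmetic rates).** Assume (4.1).

(a) For all observation probabilities, $c\le G_H\le C\sqrt H$, with positive constants independent of $H$.

(b) If the $p_h$ belong to a fixed finite set of rationals, then $G_H\asymp\sqrt H$.

(c) Suppose the $p_h$ belong to a fixed finite set with $r\ge2$ that satisfies (4.2). Suppose also that, for some $c_0>0$, each value is used by at least $c_0H$ households in every fold. Then
$$G_H=H^{1/(2r)+o(1)}.$$

(d) Suppose there are $c_0>0$ and a fixed nondegenerate interval in $[1/a,1-1/a]$ with the following property. For all large $H$, each open subinterval of length $H^{-1/2}$ contains $p_h$ for at least $c_0\sqrt H$ households in every fold. Then $G_H=H^{o(1)}$.

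Table 1 translates these results into excess MSE.

**Table 1: Worst-task excess MSE under (4.1), with fixed $M$.**

| Draws | Observation probabilities | Excess MSE |
|---|---|---|
| Independent | Any | $\asymp H^{-1}$ |
| Best coupling | Finitely many rationals, such as $1/2$ | $\asymp H^{-3/2}$ |
| Best coupling | One algebraic irrational, such as $1/\sqrt2$ | $H^{-7/4+o(1)}$ |
| Best coupling | Dimension $r$, as in (c) | $H^{-2+1/(2r)+o(1)}$ |
| Best coupling | Spread over an interval, as in (d) | $H^{-2+o(1)}$ |

Let $Q_*=N(0,2B)$. Condition (4.1) gives $P_h\le CQ_*$, so $\Omega=O(\sqrt H)$. Theorem 3.1 proves the upper bounds in (a) and (b).

The appendices prove the upper bounds in (c) and (d). Their exponents come from balancing two errors. If about $b$ households share each pool value, the randomness of the pool costs about $b$. If their total weight can be set with precision $\delta$, rounding costs about $H\delta^2/b$. Dimension $r$ permits $\delta\approx b^{-(r-1)}$, and the costs agree at $b=H^{1/(2r)}$. The main difficulty is to reach this precision while keeping every marginal exact.

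### 4.2 Proof of the lower bounds

Partition $\mathbb R$ into $N$ intervals of equal $Q_*$ probability, and put $\Pi=\sum_DW(D)^2$. At most $MH$ cells are occupied and $\sum_DW(D)=\sum_h\alpha_h$. Hence, for every design,
$$E\Pi\ge\frac{E(\sum_h\alpha_h)^2}{MH}\ge\frac1{aM}.\tag{4.3}$$

Now suppose every nonzero sum of $j$ weights, with repetitions allowed, has absolute value at least $cj^{-\tau}$. In (b) this holds with $\tau=0$. In (c), a fixed integer multiple of such a sum is an integer combination of $1,\theta_1,\dots,\theta_{r-1}$ with coefficients $O(j)$. Thus (4.2) gives the property with $\tau=r-1+\epsilon$.

Set $b=H^{1/(2\tau+2)}$. A cell containing at most $b$ draws has $|W(D)|\le Cb^\tau W(D)^2$. There are at most $MH/b$ other cells. Applying Cauchy–Schwarz to those cells gives
$$\Big|\sum_h\alpha_h\Big|\le Cb^\tau\Pi+(MH\Pi/b)^{1/2}.$$
By (2.1), the left side has mean at least $c\sqrt H$. Jensen's inequality yields
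$$E\Pi\ge c\min(\sqrt H\,b^{-\tau},b)=cb .\tag{4.4}$$
The constants in (4.3) and (4.4) do not depend on $N$ or on the rule.

It remains to subtract $\nu$. Apply Cauchy–Schwarz across folds, and then condition on the masks outside each fold:
$$E\sum_D\nu(D)^2\le K\sum_hw_hE\sum_DP_h(D)^2\le CH/N .$$
Take $N=\lceil C'H/b\rceil$ with $C'$ large, using $b=1$ for (4.3). The last display is then at most $E\Pi/4$. The triangle inequality in $L^2$ gives $E\sum_D\{W(D)-\nu(D)\}^2\ge E\Pi/4$. Lemma 3.2 proves all four lower bounds, with $\epsilon\downarrow0$ in (c). ∎

For a rational design, this proof uses only tasks that are constant on $O(\sqrt H)$ fixed histogram bins.

### 4.3 Variance calculation and scope

Under (4.1), the rule of Theorem 3.1 gives $\sqrt H\{T_R(m^*)-T_R(c)\}\to0$ in $L^2$, uniformly over tasks. Suppose the source study's conditions for exact integration hold (its Appendix B.2), with positive limiting variance. Slutsky's theorem then gives the same studentized normal limit with one coupled draw. The appropriate variance estimate is its exact-moment quantity $\hat V_R(c)$, with no added generation term. This is the rule that the source study calls *omit*, which undercovers with independent draws.

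The distinctions in Theorem 4.1 are asymptotic. We do not claim that they are visible at the source study's panel sizes. Its heterogeneous design is covered by part (a) whenever (4.1) holds, but we have not verified the hypotheses of (c) or (d) for it.

## 5 Conclusion

Under (4.1), the first-order loss from finite generation can be removed for all bounded tasks by one draw per household, with every fitted law unchanged. At $p_h=1/2$, the least excess MSE has order $H^{-3/2}$. Designs satisfying Theorem 4.1(c) or (d) permit smaller errors, and the theorem determines their exponents.

The two residual laws that performed alike in the source study have different limits once draws may be coupled. Gaussian laws overlap enough to permit cancellation. Empirical laws with small atoms and disjoint supports do not, and their worst-task cost under independent draws cannot be improved to first order.

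These conclusions concern estimator (2.2), known independent observation probabilities and equally weighted draws. They make no claim about computation time, and exact integration still has the smallest MSE when it is available.

## A Rounding with small remainders

Lemma 3.4 can leave an error of constant size at each pool value. This appendix reduces that error when the weights have finely spaced subset sums. The mask is fixed throughout, $b\ge1$ and $0<\delta\le1$.

### A.1 Cores and adjustment groups

A *$(b,\delta)$-core* is a set of at most $b$ visible households whose subset sums of $1/p_h$ leave no gap longer than $\delta$ on the circle $\mathbb R/\mathbb Z$.

A *$(b,\delta)$-group* is a set $\Gamma$ of at most $24a^2b$ households with two properties. First, $|\sum_\Gamma\alpha_h|\le a$. Second, each $x\in[-b,b]$ lies between two numbers of the form $\frac12\sum_\Gamma\varepsilon_h\alpha_h$, $\varepsilon_h=\pm1$, that differ by at most $\delta$.

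**Lemma A.1.** A $(b,\delta)$-core can be extended to a $(b,\delta)$-group from any supply of $24a^2b$ further hidden households and $24a^2b$ further visible households.

*Proof.* Add $\lceil10ab\rceil$ hidden households, making the total weight at least $9ab$. Then add visible households until the total first becomes nonpositive. Each lowers it by an amount in $[1/a,a]$, so the size and total weight satisfy the required bounds. Some initial segment of these added visible households has weight $y\in[-5ab,-4ab]$.

Let $\Sigma\subset[-ab,0]$ be the set of subset sums of the core's weights. Since $\alpha_h=1-1/p_h$ on the core, the periodic set $y+\Sigma+\mathbb Z$ has gaps at most $\delta$. Each of its points in $[y,y+9ab]$ is a subset sum of the group, obtained by including a suitable number of hidden households. This interval contains $[-4ab,4ab]$. Finally, a half signed sum is a subset sum minus half the total weight, and this shift is at most $a/2$. ∎

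A group will be asked to supply a random correction. Its signs remain fair if that correction is symmetric. The next lemma is a bounded case of the decomposition of Rubin and Sellke (1986).

**Lemma A.2.** Let $t$ have mean zero and finitely many values in $[-b,b]$. Using further randomization, one can write $t=X+X'$, where $X$ and $X'$ each have a symmetric law on $[-b,b]$.

*Proof.* The law of $t$ is a mixture of a mass at zero and centered two-point laws on sets $\{u,-v\}$ with $0<u,v\le b$. For such a law, let $U$ be uniform on the centered interval of length $u+v$. Let $U'$ be $U+u$, reduced modulo $u+v$ into that interval. Then $U'$ is uniform, and $U'-U$ has the required two-point law. Take $X=U'$ and $X'=-U$. Mix these constructions, and draw the pair from its conditional law given its sum. ∎

### A.2 The assignment

**Lemma A.3.** Fix $a$ and $C_0$, and let $H$ be sufficiently large. Suppose $n=2^J$ and
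$$1\le\Lambda\le H^{1/20},\quad H^{1/3}\le n\le H,\quad b\ge\Lambda^2\log^3H,\quad H/n\le C_0\Lambda b\log H.\tag{A.1}$$
Let at most $H$ households have probability vectors $A_h$ on $\{1,\dots,n\}$, with entries in $[1/(\Lambda n),\Lambda/n]$. Put $\kappa=\lceil2\Lambda\rceil$, and suppose the households include $2\kappa nJ$ disjoint $(b,\delta)$-groups. Then there are random indices $I_h$ with laws $A_h$ such that
$$\operatorname{Var}\Big(\sum_h\alpha_hx_{I_h}\Big)\le8nJ\delta^2+1\qquad\text{for every }x\in[-1,1]^n.$$

*Proof.* We divide the households into two sides, each of which corrects the other's errors. Independence between the sides will keep the marginals exact.

*Step 1: provisional assignment.* Identify the indices with the vertices of the cube $\{0,1\}^J$. It has $nJ/2$ edges; label the endpoints of edge $f$ by $f_+$ and $f_-$. Give each side two slots on every edge, and allocate $\kappa$ groups to each slot. Households in none of these groups join the first side.

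Perform the following operations independently on the two sides. Translate all slots by one uniform element of the cube, using addition modulo two. Each edge still carries two slots of that side. In each slot, independently activate one uniformly chosen group.

A household in an active group on edge $f$ receives the provisional vector $\pi_h=(\delta_{f_+}+\delta_{f_-})/2$. All other households draw $I_h$ independently and set $\pi_h=\delta_{I_h}$. Those in no group use $A_h$, and those in inactive groups use
$$A'_{hs}=\frac{A_{hs}-1/(\kappa n)}{1-1/\kappa}\in[0,2\Lambda/n].$$
The translation makes an active household's vector uniform on average. Therefore $E\pi_h=A_h$ for every household.

*Step 2: provisional errors.* For one side, let $e=\sum_h\alpha_h(\pi_h-A_h)$, summed over that side. This vector has mean zero, its coordinates sum to zero, and $\|e\|_\infty\le aH$. Its coordinate $e_s$ is the sum of three terms:
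$$\begin{aligned}
e_s^{(1)}&=\sum_{h\text{ not active}}\alpha_h\big[1\{I_h=s\}-\Pr(I_h=s\mid\text{activations})\big],\\
e_s^{(2)}&=-\sum_\Gamma\big(1\{\Gamma\text{ active}\}-\kappa^{-1}\big)\sum_{h\in\Gamma}\alpha_hA'_{hs},\\
e_s^{(3)}&=\sum_{h\text{ active}}\alpha_h\pi_{hs}-(\kappa n)^{-1}\sum_\Gamma\sum_{h\in\Gamma}\alpha_h .
\end{aligned}$$

Given the activations, the first term has independent centered summands bounded by $a$. Their total variance is at most $2a^2\Lambda H/n=O(\Lambda^2b\log H)$. Bernstein's inequality and (A.1) give
$$\Pr(|e_s^{(1)}|>b/8)\le2\exp(-c\log^2H).$$

The second term is a sum over $nJ$ independent slots. Each summand is centered and is $O(\Lambda b/n)$. Hoeffding's inequality gives
$$\Pr(|e_s^{(2)}|>b/8)\le2\exp\{-cn/(\Lambda^2J)\}.$$

Each group has total weight at most $a$ in absolute value. Exactly $2J$ active groups meet $s$, and the side has $\kappa nJ$ groups. Hence $|e_s^{(3)}|\le2aJ\le b/4$.

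A union bound now gives, for large $H$,
$$\Pr(\|e\|_\infty>b/2)\le H^{-10}.\tag{A.2}$$

*Step 3: edge corrections.* Let $\bar e_j$ be the average of $e$ over the first $j$ cube coordinates, so that $\bar e_0=e$ and $\bar e_J=0$. The difference $\bar e_{j-1}-\bar e_j$ has opposite values at the ends of each edge in direction $j$, and is bounded by $\|e\|_\infty$. Summing over $j$ gives
$$-e=\sum_ft_f(\delta_{f_+}-\delta_{f_-}),\qquad|t_f|\le\|e\|_\infty .$$
Each $t_f$ is linear in $e$, so it has mean zero. Define
$$\tilde t_f=t_f1\{|t_f|\le b/2\}-E\big[t_f1\{|t_f|\le b/2\}\big].$$
This variable is centered and lies in $[-b,b]$. By (A.2), $\|\tilde t_f-t_f\|_{L^2}\le aH^{-4}$. Use Lemma A.2 to write $\tilde t_f=X_f+X_f'$. Give $X_f$ and $X'_f$ to the two active groups on edge $f$ of the *other* side.

*Step 4: final assignment.* For $x\in[-b,b]$, a group can randomize between two sign vectors so that its half signed sum has mean $x$ and lies within $\delta$ of $x$. A group given $X$ draws a fair sign $\xi$, applies this randomization to $\xi X$, and multiplies the resulting signs by $\xi$. Its households go to $f_+$ or $f_-$ according to their final signs. Each group uses its own independent randomization.

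Condition on all provisional choices on the group's own side. Its input $X$ comes from the other side and is still symmetric. Thus $\xi$ is independent of $\xi X$, and every final sign is fair. It follows that $E\delta_{I_h}=E\pi_h=A_h$.

Let $\zeta$ be a group's half signed sum minus its input. Then
$$\sum_h\alpha_h(\delta_{I_h}-A_h)=\sum_{\text{sides}}\sum_f(\tilde t_f-t_f)(\delta_{f_+}-\delta_{f_-})+\sum_{\text{slots}}\zeta\,(\delta_{f_+}-\delta_{f_-}).$$
Pair this identity with $x$. The first sum has $L^2$ norm at most $2anJH^{-4}\le1$. Given Steps 1–3, the $2nJ$ errors $\zeta$ are independent, centered and bounded by $\delta$. The second sum is therefore orthogonal to the first and has second moment at most $8nJ\delta^2$. ∎

The assignment laws satisfying Lemma A.3 form a compact subset of a finite simplex, with closed graph in $(A_h)$. They can therefore be selected measurably when $(A_h)$ is random.

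## B Upper bounds for the Gaussian laws

### B.1 From cores to generation cost

Under (4.1), there is a deterministic $\Lambda=\exp(C\sqrt{\log H})=H^{o(1)}$ with the following property. For $|y|\le(4B\log H)^{1/2}$, the density of $N(\mu_h,v_k)$ relative to $N(0,v_k)$ lies in $[\Lambda^{-1/2},\Lambda^{1/2}]$.

**Proposition B.1.** Assume (4.1). Let $b$ and $\delta$ be deterministic, with $\Lambda^2\log^3H\le b\le\sqrt H$ and $0<\delta\le1$. Suppose that, for a fixed $c>0$ and with probability at least $1-1/H$, every fold contains at least $cH$ hidden households, $cH$ visible households and $cH/b$ disjoint $(b,\delta)$-cores. Then, for large $H$,
$$G_H\le C(\Lambda b\log H+H\delta^2/b).\tag{B.1}$$

*Proof.* On the stated event, repeated use of Lemma A.1 gives at least $c_1H/b$ disjoint groups in each fold, for a sufficiently small constant $c_1>0$. Let $n$ be the largest power of two with $2\kappa n\log_2H\le c_1H/b$, where $\kappa=\lceil2\Lambda\rceil$. Then $n\asymp H/(\Lambda b\log H)$, and (A.1) holds.

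In fold $k$, use Lemma 3.3 with $Q=N(0,v_k)$. Since $\int(dP_h/dQ)^2dQ=\exp(\mu_h^2/v_k)$, we may take the common value $\sigma_h^2=\sigma^2=e^{B^3}/n$. The first term in (3.4) is $O(H/n)$.

Call the pool regular if all $|Z_s|\le(4B\log H)^{1/2}$ and all $S_h\ge1/2$. The first requirement fails with probability at most $2/H$. For the second, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $Ee^{-tS_h}\le\exp(-t+t^2\sigma^2/2)$. Taking $t=1/(2\sigma^2)$ yields
$$\Pr(S_h<1/2)\le\exp\{-1/(8\sigma^2)\}.$$

Thus the pool is regular and the groups exist, except with probability $O(1/H)$. On the exceptional event, draw independently from the $\tilde P_h$. This keeps the conditional marginals and contributes $O(1)$ to (3.4).

Otherwise, every $u_h$ equals $u=3\sigma^2/(1+3\sigma^2)$, and the normalized probabilities $\rho_h(Z_s)/S_h$ lie in $[1/(\Lambda n),\Lambda/n]$. Apply Lemma A.3 to these probabilities. Independently for each household, take $Y_h=Z_h^0$ with probability $u$, and $Y_h=Z_{I_h}$ otherwise. The conditional marginal is $\tilde P_h$. Conditioning further on the indices gives
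$$\operatorname{Var}\Big\{\sum_{h\in F_k}\alpha_hg(Y_h)\,\Big|\,R,Z\Big\}\le(1-u)^2(8nJ\delta^2+1)+4a^2Hu .$$
By (3.4), $G_H=O(H/n+nJ\delta^2+1)$. The choice of $n$ gives (B.1). ∎

### B.2 Finitely many probabilities

In this subsection put $k=r-1$. We use the following standard transference argument.

**Lemma B.2.** Assume (4.2). For every $\eta>0$ and all large $m$, the numbers $\sum_jz_j\theta_j$, with integers $0\le z_j\le m$, leave no gap longer than $m^{-k+\eta}$ on $\mathbb R/\mathbb Z$.

*Proof.* For $T>1$, the symmetric convex body
$$\mathcal K=\{(z_0,z)\in\mathbb R^{k+1}:\|z\|_\infty\le T,\ |z_0+z\cdot\theta|\le T^{-k}\}$$
has volume $2^{k+1}$. Let $\lambda_1\le\dots\le\lambda_{k+1}$ be its successive minima for the integer lattice. Minkowski's second theorem states that $\operatorname{vol}(\mathcal K)\prod_j\lambda_j\le2^{k+1}$. Hence $\prod_j\lambda_j\le1$ and $\lambda_1\le1$.

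A nonzero lattice point in $\lambda_1\mathcal K$ has $z\ne0$. Condition (4.2) gives $\lambda_1T^{-k}\ge c_\epsilon(\lambda_1T)^{-k-\epsilon}$, so
$$\lambda_1\ge\lambda_1^{k+1+\epsilon}\ge c_\epsilon T^{-\epsilon},\qquad\lambda_{k+1}\le\lambda_1^{-k}\le CT^{k\epsilon}.$$
Choose $k+1$ independent lattice vectors in $\lambda_{k+1}\mathcal K$. Rounding coordinates in this basis shows that every point of $\mathbb R^{k+1}$ differs from a lattice point by an element of $CT^{k\epsilon}\mathcal K$.

Given $x\in\mathbb R$, apply this to the point with all $z_j=m/2$ and $z_0+z\cdot\theta=x$. Take $T=c'm^{1/(1+k\epsilon)}$ with $c'$ small. The resulting lattice point has $0\le z_j\le m$ and $|z_0+z\cdot\theta-x|\le CT^{-k+k\epsilon}$. Taking $\epsilon$ small proves the claim. ∎

*Proof of the upper bound in Theorem 4.1(c).* By a Chernoff bound, each fold has at least $cH$ visible and $cH$ hidden households at every probability value, except with exponentially small probability.

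Take $b=H^{1/(2r)}$ and $m=\lfloor b/k\rfloor$. By Lemma B.2, choosing $m$ visible households at each of $\theta_1,\dots,\theta_k$ gives a $(b,\delta)$-core with $\delta=m^{-k+\eta}$. Each fold contains at least $c'H/b$ disjoint cores of this form. Since $H=b^{2k+2}$, Proposition B.1 gives
$$G_H\le C(\Lambda b\log H+b^{1+2\eta}).$$
This holds for every small $\eta>0$, so $G_H\le H^{1/(2r)+o(1)}$. ∎

### B.3 Probabilities spread over an interval

*Proof of the upper bound in Theorem 4.1(d).* Pass to the inverse probabilities. Their interval contains $N\asymp\sqrt H$ consecutive open cells of length $\ell=a^2H^{-1/2}$. Each cell corresponds to a probability interval of length at least $H^{-1/2}$. By Chernoff and union bounds, with probability at least $1-1/H$ for large $H$, every cell contains at least $c\sqrt H$ visible and $c\sqrt H$ hidden households from each fold.

Let $i_*=\lfloor\log_2(N/2)\rfloor$. For $1\le i\le i_*$, a pair of scale $i$ consists of visible households from cells $j$ and $j+2^i$. The difference of their inverse probabilities lies between $(2^i-1)\ell$ and $(2^i+1)\ell$. Divide each cell's visible households equally among the $i_*$ scales and the two positions in a pair, discarding remainders. This gives at least $c'H/\log H$ pairs of each scale in each fold, with all pairs disjoint.

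Choose a constant integer $k_0\ge2$ so that $k_0$ differences of scale $i_*$ always sum to at least one. Form sets containing $k_0$ pairs of every scale, and put $\delta=3\ell$. List the differences in such a set by increasing scale. Each is at most $\delta$ plus the sum of its predecessors. At scale one this is immediate, and at later scales it follows from
$$(2^{i+1}+1)\ell=\delta+2(2^i-1)\ell .$$
By induction, the subset sums of these differences have gaps at most $\delta$ between zero and their total, which is at least one.

Choosing one household from each pair realizes a translate of these subset sums. Each set is therefore a core of size $O(\log H)$ and precision $\delta$. Every fold has at least $c''H/\log H$ disjoint cores of this kind. Proposition B.1 with $b=\Lambda^2\log^3H$ gives
$$G_H\le C\Lambda^3\log^4H=H^{o(1)}.\qquad∎$$

## References

Abkin, S. and Daripa, P. (2026). Sign-switched antithetic coupling in gradient random-walk methods for convection-diffusion equations. arXiv:2610.01120.

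Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32, 405–431.

Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Chauvet, G., Deville, J.-C. and Haziza, D. (2011). On balanced random imputation in surveys. *Biometrika* 98, 459–471.

Chen, J., Rao, J. N. K. and Sitter, R. R. (2000). Efficient random imputation for missing data in complex surveys. *Statistica Sinica* 10, 1153–1169.

Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

Gandhi, R., Khuller, S., Parthasarathy, S. and Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53, 324–360.

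Kim, J. K. and Fuller, W. (2004). Fractional hot deck imputation. *Biometrika* 91, 559–578.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12, 51–62.

Mathé, P. (1995). The optimal error of Monte Carlo integration. *Journal of Complexity* 11, 394–415.

Phan, B., Flamich, G., Khisti, A. and Asoodeh, S. (2026). Multi-marginal couplings for Metropolis-Hastings. arXiv:2605.12807.

*Reducing count error in synthetic tables with raking and coupled sampling* (2027). arXiv:2612.43994.

Rubin, D. B. (1988). Using the SIR algorithm to simulate posterior distributions. In *Bayesian Statistics 3*, 395–402. Oxford University Press.

Rubin, H. and Sellke, T. (1986). On the distributions of sums of symmetric random variables and vectors. *Annals of Probability* 14, 247–259.

Schmidt, W. M. (1970). Simultaneous approximation to algebraic numbers by rationals. *Acta Mathematica* 125, 189–201.

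*Target-preserving diagnostics*. Source manuscript, cited by its running title.
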